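\documentclass[a4paper,10pt]{article}

\usepackage{amsthm}
\usepackage{amssymb,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{rema}{Remark}

\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}

\begin{document}

\title{\bf The best constant, up to a bounded error, in the tail domination of Bernoulli suprema on a box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be the supremum of the Bernoulli process over a subset of the box $\prod_{i=1}^n[0,a_i]$ and let $Y=\sum_{i=1}^n a_i\va_i$. Bednorz and Martynek proved that $\P(X\gs \E X+(1+\alpha)u)\ls K\P(Y\gs u)$ for $u>0$ and $0<\alpha\ls1$, with $K=16/\alpha$. We show that the best constant $K$ depending on $\alpha$ only is $\log_2(1/\alpha)-\log_2\log_2(1/\alpha)+O(1)$ as $\alpha\to0$. The lower bound comes from an explicit example. The upper bound exceeds it by $16$ for small $\alpha$, and holds for every function of the signs whose $i$-th difference is bounded by $2a_i$. We also show that if one uses only the convex domination of $X-\E X$ by $Y$, on which the earlier proof rests, then the best constant is $(1+o(1))\sqrt{2/\alpha}$.
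\end{abstract}

\section{Introduction}

Let $a_1\gs\dots\gs a_n\gs0$ and put $a_k=0$ for $k>n$. Let $\va_1,\dots,\va_n$ be independent symmetric random signs. For a non-empty set $T\subset[0,a_1]\times\dots\times[0,a_n]$ we consider
$$
X=\sup_{t\in T}\sum_{i=1}^n t_i\va_i\qquad\mbox{and}\qquad Y=\sum_{i=1}^n a_i\va_i.
$$
If the corner $a=(a_1,\dots,a_n)$ lies in $T$, then $Y$ is the variable of the process with the largest variance. More generally, we call $X=f(\va_1,\dots,\va_n)$ \emph{$a$-Lipschitz} if $|f(x)-f(y)|\ls\sum_i a_i|x_i-y_i|$ for $x,y\in\{-1,1\}^n$. Each of the above suprema is $a$-Lipschitz.

In their work on a conjecture of Szatzschneider \cite{Sza}, Bednorz and Martynek \cite[Theorem 2]{BM} showed that for such a supremum the variable $Z=X-\E X$ satisfies
\begin{equation}\label{cx}
\E\varphi(Z)\ls\E\varphi(Y)\quad\mbox{for all convex non-decreasing }\varphi:\R\to[0,\infty).
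\end{equation}
Their L\'evy-Ottaviani type inequality is based on a passage from (\ref{cx}) to a comparison of tails,
\begin{equation}\label{dom}
\P(Z\gs(1+\alpha)u)\ls K\,\P(Y\gs u),\qquad u>0,
\end{equation}
where $0<\alpha\ls1$. With the help of a lemma from \cite{BT} they obtained (\ref{dom}) with $K=16/\alpha$, see \cite[Corollary 2 and Remark 2]{BM}. This is a form of McDiarmid's inequality in which the Gaussian bound is replaced by the actual tail of $Y$, which may be much smaller.

We ask how far this constant can be lowered. Consider the least $K$ for which (\ref{dom}) holds for all $n$, $a$ and $u>0$. We denote it by
\begin{itemize}
\item $K_{\sup}(\alpha)$, if $Z=X-\E X$ and $X$ is any supremum as above with $a\in T$;
\item $K_{\rm Lip}(\alpha)$, if $Z=X-\E X$ and $X$ is any $a$-Lipschitz variable;
\item $K_{\rm cx}(\alpha)$, if $Z$ is any random variable satisfying (\ref{cx}).
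\end{itemize}

Tail bounds which follow from (\ref{cx}) have been studied for a long time. Pinelis \cite{Pin} and Bentkus \cite{Ben} bound the tail of $Z$ by a multiple of a log-concave majorant of the tail of $Y$, and Fresen \cite{Fre} describes the extremal $Z$ for a given $Y$. For equal weights, Dzindzalieta \cite{Dzi} found the extremal Lipschitz functions by means of Harper's isoperimetric theorem, which does not cover unequal weights. We know of no earlier bound in (\ref{dom}), uniform in the weights, of order smaller than $1/\alpha$.

The difficulty is that the tail of $Y$ can drop by a large factor at a single point. The following example uses such a drop.

\begin{prop}\label{ex}
Let $n\gs2$, $0\ls j\ls n$, $a=(1,\dots,1)$ and $T=\{a\}\cup\{a-e_i:1\ls i\ls j\}$, where $(e_i)$ is the standard basis of $\R^n$. Then for $n-2<u\ls n$
$$
\P(X\gs\E X+n-2+2^{-j})=(j+1)\,\P(Y\gs u).
$$
\end{prop}
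\begin{proof}
We have $X=Y$ if $\va_1=\dots=\va_j=1$, and $X=Y+1$ otherwise. Thus $\E X=1-2^{-j}$ and the event on the left is $\{X\gs n-1\}$. It consists of the sequence with no minus sign and the $j$ sequences whose only minus sign is among the first $j$ places. The event $\{Y\gs u\}$ consists of one sequence.
\end{proof}

Our main result says that no choice of weights, index set and level beats this example by more than an additive constant. Let
$$
k(\alpha)=\max\{k\in\{0,1,2,\dots\}:\ k2^k\ls1/\alpha\},
$$
so that $k(\alpha)=\log_2(1/\alpha)-\log_2\log_2(1/\alpha)+O(1)$ as $\alpha\to0$.

\begin{theo}\label{main}
For $0<\alpha\ls1$,
$$
k(\alpha)+1\ls K_{\sup}(\alpha)\ls K_{\rm Lip}(\alpha)\ls\max\{k(\alpha)+17,\,36\}.
$$
\end{theo}

There is an equally precise statement in which the level is shifted rather than dilated.

\begin{theo}\label{add}
Let $X$ be $a$-Lipschitz. For every integer $k\gs1$ and every $u\in\R$,
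$$
\P(X\gs\E X+u+2^{-k}a_k)\ls\max\{k+16,\,36\}\,\P(Y\gs u).
$$
For no $k$ can the factor be replaced by a number smaller than $k$, even for suprema with $a\in T$.
\end{theo}

Taking $k=n+1$ here and $j=n$ in Proposition \ref{ex}, we see that for a fixed $n\gs19$ the best constant in $\P(X-\E X\gs u)\ls K\P(Y\gs u)$ lies between $n+1$ and $n+17$.

The last theorem shows that the upper bound of Theorem \ref{main} cannot be deduced from (\ref{cx}).

\begin{theo}\label{conv}
For $0<\alpha\ls1$,
$$
\sqrt{2/\alpha}\ls K_{\rm cx}(\alpha)\ls\big((2/\alpha)^{1/4}+8\big)^2.
$$
\end{theo}

In Section 2 we study what a large jump in the tail of $Y$ says about the weights. This suffices for Theorem \ref{conv}, which is proved in Section 3. Section 4 contains the combinatorial estimate responsible for the logarithm. Theorems \ref{main} and \ref{add} are proved in Section 5.

We close the introduction with notation and one classical inequality. Write $[n]=\{1,\dots,n\}$ and call $a(S)=\sum_{i\in S}a_i$ the \emph{weight} of $S\subset[n]$. The set $R=\{i:\va_i=-1\}$ is a uniform random subset of $[n]$, and
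\begin{equation}\label{su}
Y-u=2(s-a(R)),\qquad\mbox{where}\quad s=\frac{a([n])-u}{2}.
\end{equation}
The numbers $s$ and $u$ will always be related in this way. For $J\subset[n]$ and $x\in\R$ let
$$
N_J(x)=|\{V\subset J:a(V)\ls x\}|,\qquad D_J(x)=\sum_{V\subset J}(x-a(V))_+=\int_{-\infty}^xN_J(y)\,dy.
$$
We omit the subscript when $J=[n]$. Thus $\P(Y\gs u)=2^{-n}N(s)$.

A \emph{down-set} is a family of subsets of $[n]$ closed under taking subsets. Harris' inequality \cite{Har} states that $\P(R\in\cA\cap\cA')\gs\P(R\in\cA)\P(R\in\cA')$ for any down-sets $\cA,\cA'$. For a non-empty down-set $\cA$ define
$$
g_{\cA}(R)=\max\{a(S):S\in\cA,\ S\subset R\}.
$$
The family $\{g_\cA\ls x\}$ is a down-set, and $g_\cA(S)=a(S)$ for $S\in\cA$. Hence Harris' inequality gives
\begin{equation}\label{har}
\P(g_\cA(R)\ls x)\ls\frac{|\{S\in\cA:a(S)\ls x\}|}{|\cA|},\qquad x\in\R.
\end{equation}

\section{Jumps}

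The first lemma says that below a jump the counting function decays geometrically. The exchange of initial segments in its proof is that of Keller and Klein \cite[Lemma 1.13]{KK}.

\begin{lema}\label{decay}
Let $J\subset[n]$ and $b\gs0$ be such that $a_i\ls b$ for $i\in J$. Suppose that $\rho>0$, $\theta>1$ and
$$
N_J(v+\rho)-N_J(v)>\theta N_J(v).
$$
Then $D_J(x)\ls\frac{\theta}{\theta-1}(\rho+b)N_J(x)$ for every $x\ls v$.
\end{lema}
\begin{proof}
Let $x\ls v$ and consider $V,W\subset J$ with $a(V)\ls x-\rho-b$ and $v<a(W)\ls v+\rho$. There is a first index $j$ such that $a(W\cap[j])-a(V\cap[j])\gs\rho$, and at this index the difference is at most $\rho+b$. Exchange the parts of $V$ and $W$ lying in $[j]$. The new sets satisfy $a(V')\ls x$ and $a(W')\ls v$. The map $(V,W)\mapsto(V',W')$ is injective, because $j$ is the first index with $a(V'\cap[j])-a(W'\cap[j])\gs\rho$. Therefore
$$
N_J(x-\rho-b)\big(N_J(v+\rho)-N_J(v)\big)\ls N_J(x)N_J(v),
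$$
and so $N_J(x-\rho-b)\ls N_J(x)/\theta$. Iterating and integrating, we get $D_J(x)\ls(\rho+b)N_J(x)\sum_{l\gs0}\theta^{-l}$.
\end{proof}

The second lemma says that a large jump can occur only at a high level.

\begin{lema}\label{level}
Suppose that $N(s)\gs1$ and $N(s+\rho)\gs QN(s)$, where $Q\gs8$ and $0<\rho\ls a_m$. Then
$$
u\gs(1-8/Q)\,ma_m.
$$
\end{lema}
\begin{proof}
Let $S$ be uniform in the down-set of all sets of weight at most $s+\rho$. Deleting an element $i\ls m$ from such a set leaves a set of weight at most $s$. Hence $\P(i\in S)\ls1/Q$ for $i\ls m$, and $\E a(S\cap[m])\ls a([m])/Q$.

The condition $2a(S\setminus[m])\ls a([n]\setminus[m])$ defines a down-set containing at least half of all sets. By Harris' inequality, $S$ satisfies it with probability at least $1/2$. Since $\P(a(S)\ls s)\ls1/Q$, with probability at least $1/4$ this condition holds together with $a(S)>s$. Some $S$ in the latter event has $a(S\cap[m])\ls4a([m])/Q$. For this set
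$$
2s<2a(S)\ls\frac8Q\,a([m])+a([n])-a([m]).
$$
It remains to use (\ref{su}) and $a([m])\gs ma_m$.
\end{proof}

\section{Convex domination}

\begin{proof}[Proof of Theorem \ref{conv}]
For the lower bound we average $Y$ over its upper tail, as in \cite{Fre}. Take $n=\max\{2,\lfloor\sqrt{2/\alpha}\rfloor\}$ and $a=(1,\dots,1)$. Let $Z$ be the conditional expectation of $Y$ with respect to the $\sigma$-field generated by the event $\{Y\gs n-2\}$. Jensen's inequality gives (\ref{cx}), and $Z=n-2+\frac2{n+1}$ with probability $(n+1)2^{-n}$. Define $u$ by $(1+\alpha)u=n-2+\frac2{n+1}$. Since $\alpha(n-2)(n+1)<2$, we have $n-2<u\ls n$. Thus $K_{\rm cx}(\alpha)\gs n+1\gs\sqrt{2/\alpha}$.

For the upper bound let $Z$ satisfy (\ref{cx}), let $u>0$ and put $\lambda=N(s)$. If $\lambda=0$, then $\E(Z-u)_+=0$ and both sides of (\ref{dom}) vanish. Otherwise define $q,\delta\gs0$ by
$$
\P(Z\gs(1+\alpha)u)=q^2\,\P(Y\gs u),\qquad D(s)=\delta\lambda.
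$$
We have to show that $q\ls(2/\alpha)^{1/4}+8$, so we may assume that $q\gs9$. For $\rho\gs0$, inequality (\ref{cx}) with $\varphi(x)=(x-u+2\rho)_+$ gives
$$
(\alpha u+2\rho)q^2\lambda\ls2D(s+\rho)\ls2\delta\lambda+2\rho N(s+\rho).
$$
The choice $\rho=0$ yields
\begin{equation}\label{mark}
\alpha uq^2\ls2\delta,
\end{equation}
so $\delta>0$. From now on let $\rho=\delta/q$. This choice yields $N(s+\rho)\gs(q^2-q)\lambda$.

Put $m=\lceil q^2-2q\rceil-1$, $I=\{i<m:a_i>\rho\}$ and $J=[n]\setminus I$. At least $(q^2-q-1)\lambda$ sets have weight in $(s,s+\rho]$. Each $i\in I$ lies in at most $\lambda$ of them, since its deletion brings the weight below $s$. Consequently,
$$
N_J(s+\rho)-N_J(s)\gs(q^2-q-m)\lambda>q\lambda\gs qN_J(s).
$$
We apply Lemma \ref{decay} with $v=s$, $\theta=q$ and $b=\rho+a_m$. As $\sum_{U\subset I}N_J(s-a(U))=\lambda$, we obtain
$$
\delta\lambda=\sum_{U\subset I}D_J(s-a(U))\ls\frac q{q-1}(2\rho+a_m)\lambda.
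$$
This means that $a_m\gs(1-3/q)\delta\gs\rho$. Moreover, $q^2-q\gs8q$ and $m\gs(1-3/q)q^2$. Lemma \ref{level} with $Q=8q$ now gives
$$
u\gs(1-1/q)(1-3/q)^2q^2\delta\gs q(q-7)\delta.
$$
Together with (\ref{mark}) this shows that $(q-7)^4\ls q^3(q-7)\ls2/\alpha$.
\end{proof}

\begin{rema}
By convexity, applied to one term at a time, (\ref{cx}) holds for any sum $Z$ of martingale differences bounded in absolute value by $a_1,\dots,a_n$, in any order. Theorem \ref{conv} is thus also a form of Azuma's inequality. The order $\alpha^{-1/2}$ is optimal there even for independent summands. Indeed, let $\alpha\ls1/4$, $n=\lfloor\alpha^{-1/2}\rfloor$ and $a=(1,\dots,1)$. Let $Z$ be the sum of $n$ independent centred variables with values $1$ and $-1+1/n$. Then
$$
\P(Z\gs n-2+1/n)\gs n2^{-n}\Big(1-\frac1{2n-1}\Big)^{n-1}\gs\frac n2\,2^{-n},
$$
while $u=(n-2+1/n)/(1+\alpha)$ exceeds $n-2$.
\end{rema}

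\section{Shifting}

The \emph{shadow} of a family $\cH$ is $\partial\cH=\{H\setminus\{i\}:H\in\cH,\ i\in H\}$. We show that if $\cH$ is much larger than its shadow, then $R$ is very close to containing a member of $\cH$. The bound does not depend on the sizes of the members.

\begin{prop}\label{cover}
Let $m\gs6$ be an integer and let $\cH$ be a family of subsets of $[n]$ with $|\cH|>(m-1)|\partial\cH|$. For any sequence $w_1\gs w_2\gs\dots\gs0$, writing $w(S)=\sum_{i\in S}w_i$, we have
$$
\E\min_{H\in\cH}w(H\setminus R)\ls2^{2-m}w_m.
$$
In particular, taking $w_i=1$, the probability that $R$ contains no member of $\cH$ is at most $2^{2-m}$.
\end{prop}

The proof uses shifting and the random walk method, see \cite{Fr1}. Its second step is a variant of Frankl's inequality $|\cH|\ls(m-1)|\partial\cH|$ for uniform families without $m$ pairwise disjoint members \cite{Fr2}. Changing one coordinate at the first maximum of a walk is a device also used in \cite{KK}.

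\begin{proof}
We may assume that $\emptyset\notin\cH$. Subfamilies made of sets of different sizes have disjoint shadows, so for some $\ell\gs1$ the $\ell$-element members of $\cH$ satisfy the hypothesis. We discard the other members, which can only increase the minimum.

\emph{Step 1. Reduction to a shifted family.} Fix $i<j$ and for $\tau\subset\{i,j\}$ put $\cH_\tau=\{H\setminus\{i,j\}:H\in\cH,\ H\cap\{i,j\}=\tau\}$. The $(i,j)$-shift replaces $\cH_i$ by $\cH_i\cup\cH_j$ and $\cH_j$ by $\cH_i\cap\cH_j$. It preserves $|\cH|$, and it is classical that it does not increase $|\partial\cH|$, see \cite{Fr1}. We check that it does not decrease the expectation.

Condition on $R\setminus\{i,j\}$ and let $c_\tau=\min_{G\in\cH_\tau}w(G\setminus R)\in[0,\infty]$. Then
$$
\min_{H\in\cH}w(H\setminus R)=\min_\tau\big(c_\tau+w(\tau\setminus R)\big).
$$
The shift replaces $c_i$ by $\min\{c_i,c_j\}$ and $c_j$ by a number not smaller than $\max\{c_i,c_j\}$. If $c_i\ls c_j$, no $c_\tau$ decreases. Otherwise put $x=c_j<y=c_i$ and $z=\min\{x,c_{ij}\}$. It suffices to examine the effect of interchanging $c_i$ and $c_j$.

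If $i,j\in R$, the minimum does not change. If $i,j\notin R$, it does not decrease, since $\min\{x+w_i,y+w_j\}\gs x+w_j$. In the two remaining cases the minima are
$$
\min\{c_\emptyset,y,z+w_j\}\quad\mbox{and}\quad\min\{c_\emptyset,x,z+w_i\}
$$
before the interchange, and
$$
\min\{c_\emptyset,x,z+w_j\}\quad\mbox{and}\quad\min\{c_\emptyset,y,z+w_i\}
$$
after it. Their sum does not decrease, because $w_i\gs w_j$ and the function $t\mapsto\min\{c_\emptyset,y,t\}-\min\{c_\emptyset,x,t\}$ is non-decreasing.

Each shift that changes $\cH$ lowers $\sum_{H\in\cH}\sum_{h\in H}h$, so we may assume that no shift changes $\cH$. Then, together with $\{h_1<\dots<h_\ell\}$, the family contains every set $\{h'_1<\dots<h'_\ell\}$ with $h'_i\ls h_i$ for all $i$.

\emph{Step 2. A sparse member.} We claim that some $\{h_1<\dots<h_\ell\}\in\cH$ satisfies $h_i\gs mi$ for all $i$. Suppose not. Then for each $H\in\cH$ the walk
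$$
\Phi_H(x)=m|H\cap[x]|-x,\qquad x=0,1,\dots,n,
$$
has a positive maximum $M$. Let $h$ be the first point where it is attained. Then $h\in H$, and we assign to $H$ the set $G=H\setminus\{h\}\in\partial\cH$. We have
$$
\Phi_G(x)\ls M-1\ \mbox{ for }x<h,\qquad\Phi_G(h-1)=M-m+1,\qquad\Phi_G(x)\ls M-m\ \mbox{ for }x\gs h.
$$
Thus $h-1$ is the last visit of $\Phi_G$ to one of the $m-1$ levels $\max\Phi_G-d$, where $0\ls d\ls m-2$. So each $G$ is assigned to at most $m-1$ sets, contrary to the hypothesis.

\emph{Step 3. Completing $R$.} By the first two steps, $m\ell\ls n$, and any set $R'$ with $|R'\cap[mi]|\gs i$ for $1\ls i\ls\ell$ contains a member of $\cH$. By induction on $i$, one such set is
$$
R'=R\cup\{mi:\ 1\ls i\ls\ell,\ |R\cap[mi]|<i\}.
$$
For $i\ls\ell$, Markov's inequality gives
$$
\P(|R\cap[mi]|<i)\ls m^{i-1}\E m^{-|R\cap[mi]|}=m^{i-1}\Big(\frac{1+1/m}2\Big)^{mi}\ls m^{i-1}(e2^{-m})^i.
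$$
Since $w_{mi}\ls w_m$ and $m\gs6$, we conclude that
$$
\E\min_{H\in\cH}w(H\setminus R)\ls\E w(R'\setminus R)\ls\frac{e2^{-m}}{1-em2^{-m}}\,w_m\ls2^{2-m}w_m.
$$
\end{proof}

\section{Concentration}

We first pass from Lipschitz functions to down-sets. The reduction to distance functions is as in \cite[Theorem 1]{Dzi}, and it is followed by the usual compression.

\begin{lema}\label{red}
Let $X$ be $a$-Lipschitz, let $u\in\R$ and $\eta\gs0$, and suppose that $p=\P(X\gs\E X+u+\eta)>0$. Then there is a down-set $\cA$ with $|\cA|=2^np$ and $\E g_\cA(R)\ls s-\eta/2$. In particular, $s\gs0$ and $\P(Y\gs u)>0$.
\end{lema}
\begin{proof}
Let $\cE$ be the family of those values of $R$ for which $X\gs\E X+u+\eta$, and put $d(R,\cE)=\min_{S\in\cE}a(R\triangle S)$. The Lipschitz condition gives $X\gs\E X+u+\eta-2d(R,\cE)$. Hence $2\E d(R,\cE)\gs u+\eta$.

Fix $i$. Let $\cE_0=\{S\in\cE:i\notin S\}$ and $\cE_1=\{S\setminus\{i\}:i\in S\in\cE\}$, and let $d_0,d_1\in[0,\infty]$ be the distances from $R\setminus\{i\}$ to these families. The average of $d(R,\cE)$ over $\va_i$ is
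$$
\tfrac12\min\{d_0,d_1+a_i\}+\tfrac12\min\{d_1,d_0+a_i\},
$$
which is symmetric and non-decreasing in $d_0,d_1$. Replace $(\cE_0,\cE_1)$ by $(\cE_0\cup\cE_1,\cE_0\cap\cE_1)$. Then $d_0$ becomes $\min\{d_0,d_1\}$ and $d_1$ becomes at least $\max\{d_0,d_1\}$. So this operation preserves $|\cE|$ and does not decrease $\E d(R,\cE)$.

Finitely many such operations lead to a down-set $\cA$. For a down-set $d(R,\cA)=a(R)-g_\cA(R)$, so $a([n])-2\E g_\cA(R)\gs u+\eta$, as required.
\end{proof}

Both upper bounds will follow from the next statement.

\begin{prop}\label{key}
Let $X$ be $a$-Lipschitz, let $u\in\R$ and $\eta\gs0$, and suppose that
$$
\P(X\gs\E X+u+\eta)=\kappa\,\P(Y\gs u)>0
$$
with $\kappa\gs36$. Put $m=\lceil\kappa\rceil-11$. Then
$$
a_m>0,\qquad\eta\ls2^{5-m}a_m,\qquad u\gs ma_m/2.
$$
\end{prop}
\begin{proof}
Take $\cA$ from Lemma \ref{red} and put $g=g_\cA(R)$ and $\lambda=N(s)$, so that $|\cA|=\kappa\lambda$. We are going to estimate $r=\E(s-g)_+$. Since $\E g\ls s-\eta/2$,
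\begin{equation}\label{r}
\E(g-s)_++\eta/2\ls r.
\end{equation}
Note that $r>0$, since otherwise $g\ls s$ everywhere and $|\cA|\ls\lambda$. Let
$$
\rho=\kappa r/8,\qquad I=\{i:a_i>\rho\},\qquad J=[n]\setminus I.
$$
We will show that the coordinates in $J$ account for at most three quarters of $r$, and that the contribution of those in $I$ is exponentially small.

\emph{Step 1. Most of $\cA$ lies in a thin layer.} By (\ref{har}) and (\ref{r}), the number of members of $\cA$ of weight greater than $s+\rho$ is at most
$$
|\cA|\,\P(g>s+\rho)\ls\kappa\lambda r/\rho=8\lambda.
$$
Hence, with $\cB=\{S\in\cA:s<a(S)\ls s+\rho\}$,
\begin{equation}\label{layer}
N(s+\rho)\gs(\kappa-8)\lambda\qquad\mbox{and}\qquad|\cB|\gs(\kappa-9)\lambda.
\end{equation}
For $U\subset I$ let $\cA_U=\{V\subset J:U\cup V\in\cA\}$ and define $\cB_U$ in the same way. For $\theta>1$ put
$$
\cG_\theta=\{U\subset I:\ |\cB_U|>\theta N_J(s-a(U))\}.
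$$

\emph{Step 2. Small coordinates.} Let $U\in\cG_\theta$ and $v=s-a(U)$. The members of $\cB_U$ have weights in $(v,v+\rho]$, so Lemma \ref{decay} applies with $b=\rho$. The family $\cA_U\supset\cB_U$ is a non-empty down-set. Integrating (\ref{har}) for this family over $x\ls v$, we get
\begin{equation}\label{small}
\E\big(s-a(U)-g_{\cA_U}(R)\big)_+\ls\frac{D_J(v)}{|\cA_U|}\ls\frac{2\rho\theta}{\theta-1}\cdot\frac{N_J(v)}{|\cB_U|}\ls\frac{2\rho}{\theta-1}.
\end{equation}

\emph{Step 3. Large coordinates.} We claim that if $j$ is an integer with $6\ls j<\kappa-8-\theta$, then $\cG_\theta$ contains a family $\cH$ with $|\cH|>(j-1)|\partial\cH|$. For $V\subset J$ let
$$
\cH^V=\{U\in\cG_\theta:U\cup V\in\cB\}.
$$
The sum of $|\cB_U|$ over $U\notin\cG_\theta$ is at most $\theta\lambda$. So by (\ref{layer})
$$
\sum_{V\subset J}|\cH^V|\gs(\kappa-9-\theta)\lambda>(j-1)\lambda=(j-1)\sum_{V\subset J}N_I(s-a(V)).
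$$
Deleting an element of $I$ from a member of $\cB$ brings its weight below $s$. Hence $|\partial\cH^V|\ls N_I(s-a(V))$, and one of the families $\cH^V$ has the required property.

We combine the claim with Proposition \ref{cover} twice. The choice $\theta=2$, $j=m$ gives
\begin{equation}\label{large1}
\E\min_{U\in\cG_2}a(U\setminus R)\ls2^{2-m}a_m.
\end{equation}
The choice $\theta=\kappa/2+1$, $j=\lceil\kappa/2\rceil-10$ gives
\begin{equation}\label{large2}
\P(R\mbox{ contains no member of }\cG_{\kappa/2+1})\ls2^{12-\kappa/2}.
\end{equation}

\emph{Step 4. Conclusion.} Choose a set $U$, depending on $R\cap I$ only, as follows. If $R$ contains a member of $\cG_{\kappa/2+1}$, let $U$ be such a member. Otherwise let $U\in\cG_2$ minimize $a(U\setminus R)$. Since $\cA$ is a down-set, $(U\cap R)\cup V\in\cA$ for every $V\in\cA_U$. Thus $g\gs a(U\cap R)+g_{\cA_U}(R)$ and
$$
(s-g)_+\ls a(U\setminus R)+\big(s-a(U)-g_{\cA_U}(R)\big)_+.
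$$
For a fixed $U$ the last term depends only on $R\cap J$, which is independent of $R\cap I$. We may therefore use (\ref{small}) conditionally on $R\cap I$. Together with (\ref{large1}) and (\ref{large2}) this gives
$$
r\ls2^{2-m}a_m+\frac{4\rho}\kappa+2^{12-\kappa/2}\cdot2\rho=2^{2-m}a_m+\Big(\frac12+\kappa2^{10-\kappa/2}\Big)r.
$$
As $\kappa2^{10-\kappa/2}\ls1/4$ for $\kappa\gs36$, we arrive at
$$
0<r\ls2^{4-m}a_m.
$$
In view of (\ref{r}) this proves the first two assertions. Finally, $\rho=\kappa r/8\ls\kappa2^{12-\kappa}a_m\ls a_m$. By (\ref{layer}) we can apply Lemma \ref{level} with $Q=16$, which gives $u\gs ma_m/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the lower bound use Proposition \ref{ex} with $n=j=\max\{k(\alpha),2\}$ and $u=(n-2+2^{-n})/(1+\alpha)$. We have $\alpha(n-2)<2^{-n}$, so $n-2<u\ls n$ and $K_{\sup}(\alpha)\gs n+1$. The middle inequality holds because the suprema are $a$-Lipschitz.

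For the upper bound let $X$ be $a$-Lipschitz, $u>0$ and $\P(X\gs\E X+(1+\alpha)u)>0$. By Lemma \ref{red} the ratio $\kappa$ of this probability to $\P(Y\gs u)$ is finite. If $\kappa\gs36$, then Proposition \ref{key} with $\eta=\alpha u$ gives
$$
\alpha=\frac\eta u\ls\frac{2^{6-m}}m.
$$
Hence $(m-6)2^{m-6}\ls1/\alpha$, that is $m\ls k(\alpha)+6$. Therefore $\kappa\ls m+11\ls k(\alpha)+17$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{add}]
Suppose that the inequality fails. By Lemma \ref{red}, the assumptions of Proposition \ref{key} then hold with $\eta=2^{-k}a_k$ and some $\kappa>\max\{k+16,36\}$. In this case $m\gs k+6$, so $0<a_m\ls a_k$ and $2^{-k}a_k\ls2^{-k-1}a_m$, which is impossible. For the lower bound use Proposition \ref{ex} with $j=k-1$, any $n\gs\max\{j,2\}$ and $u=n-2+2^{-k}$.
\end{proof}

\begin{rema}
Let $X$ be a supremum over a subset of the box and suppose that $\E X\ls C_1\|a\|_2$, where $C_1>0$. For $0<\theta<1$ and $0<\alpha\ls1$, \cite[Theorem 3]{BM} bounds $\P(X\gs(C_1/\sqrt\theta+1+\alpha)u)$ by $\P(Y\gs u)$ times $\max\{18/(1-\theta)^2,\,2/(\alpha\sqrt\theta)\}$. The second term of the maximum comes from the range $u\gs\sqrt\theta\|a\|_2$, in which $\E X\ls C_1u/\sqrt\theta$. By Theorem \ref{main} it can be replaced by $\max\{k(\alpha)+17,36\}$. We make no claim of optimality for this corollary.
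\end{rema}

\begin{rema}
The growth of $K_{\sup}(\alpha)$ is tied to centring at the mean. For a supremum over a subset of the box, both $X$ and $Y-X$ are non-decreasing in each sign. If $M$ is a median of $X-Y$, Harris' inequality gives, for every $u$,
$$
\P(X\gs M+u)\ls2\P(X\gs M+u,\ X-Y\ls M)\ls2\P(Y\gs u).
$$
In Proposition \ref{ex} with $j\gs2$ we have $M=1$, which differs from $\E X$ by only $2^{-j}$.
\end{rema}

\end{document}
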